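# Continual learning of linear features without isotropy: a tight trade-off between width and accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature extraction model of Peng and Risteski, a learner meets $k$ environments in turn, fixes a linear head for each, and keeps training one shared feature map. They showed that $r$ linear features can be learned this way with width $r$ when all inputs are isotropic, and that certain non-linear features cannot be.

We determine what remains of the positive result when the covariances are merely bounded. The number of linear features needed for error $\epsilon$ is then $\Theta(r/\epsilon)$, already for $r=1$. The lower bound holds for randomized learners that store all past distributions, retrain the features freely and use weights of any magnitude. For $r\ge2$ it holds on instances of polynomial size, up to logarithmic factors. At zero error we obtain exact widths. In particular, a single hidden feature in $\mathbb R^d$ can force the learner to use $d$ features.

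## 1 Introduction

A common design for continual learning attaches a small head for each task to a shared representation. The head is trained when its task arrives and is then frozen, while the representation continues to change. The design is useful only if the representation stays narrow as tasks accumulate.

Peng and Risteski [PR22] turned this design into a learning problem. Their algorithm DPGrad learns linear features with no excess width, and a counterexample shows that a class of non-linear features cannot be learned properly. This suggests that linearity is what makes the problem solvable.

The algorithm, however, assumes isotropic inputs. Peng and Risteski regard this mainly as a convenience, and remark that bounded covariances can be handled at a sample cost that grows with the condition number. That leaves out environments which do not excite every input direction. They also ask for the trade-off between model size and accuracy when the learner may use a larger model.

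**The cost of unseen directions.** An environment with singular covariance determines its predictor only up to an affine subspace. The learner must then freeze a head before it knows how the environment relates to the others. We measure the resulting cost in width.

1. With bounded covariances, $r/(2\epsilon)$ linear features suffice for error $\epsilon$, and $\Omega(r/\epsilon)$ are necessary. The algorithm never modifies a feature once it is created. Hence, in the worst case, replay and retraining save only a constant factor.
2. For $r\ge2$, the lower bound $\Omega(r/(\epsilon\log^3(r/\epsilon)))$ holds with polynomially many environments in polynomial dimension.
3. At zero error, if each environment misses at most $c$ directions, the optimal width for long sequences is exactly $\min\{d,r(c+1)\}$. The setting of [PR22] has $c=0$.

The lower bounds at positive error are the main work. A learner can hide huge weights in unseen directions, and this defeats the linear algebra that suffices at zero error (Remark 5.2). We show that heads frozen now cannot support such weights for most of the possible futures.

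## 2 Our results

### 2.1 Setup

An *instance* is a sequence of distributions $\mathcal D_1,\dots,\mathcal D_k$ on $\mathbb R^d\times\mathbb R$. Under $\mathcal D_i$, the input $x$ has mean zero and covariance $\Sigma_i$, and the label is $y=\langle w_i,x\rangle$. The vectors $w_i$ span a subspace $\mathsf W^\star$ of dimension at most $r$. The loss of a predictor $z\in\mathbb R^d$ is
$$L_i(z)=\tfrac12\,\mathbb E_{\mathcal D_i}(\langle z,x\rangle-y)^2=\tfrac12(z-w_i)^\top\Sigma_i(z-w_i).$$
All instances in this paper satisfy the following.

**Assumption 2.1 (Bounded covariance and range).** For every $i$, $\Sigma_i\preceq I$ and $\|w_i\|\le1$.

**Definition 2.2 (Learner of width $m$).** The learner receives $\mathcal D_1,\dots,\mathcal D_k$ in order. On receiving $\mathcal D_i$, it outputs a head $v_i\in\mathbb R^m$, which is never changed, and it may update its feature matrix $U\in\mathbb R^{d\times m}$ arbitrarily. It *succeeds with error $\epsilon$* if the final $U$ satisfies $L_i(Uv_i)\le\epsilon$ for all $i$.

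**Remark 2.3.** The learner is given the distributions themselves, as DPGrad is given population gradients. Our lower bounds allow randomization and do not restrict memory, time or norms. Our algorithms meet the stronger requirement of [PR22] that earlier losses stay at most $\epsilon$ at all times. If the heads could be refitted, width $r$ would suffice on every instance.

We write $P_S$ for the orthogonal projection onto a subspace $S$, and $\mathsf W$ for the column space of the final $U$.

### 2.2 The optimal width at positive error

**Theorem 2.4 (Upper bound).** For every $\epsilon>0$, a deterministic learner of width $\lfloor r/(2\epsilon)\rfloor$ succeeds with error $\epsilon$ on every instance.

In the next two theorems, $c_0>0$ is an absolute constant.

**Theorem 2.5 (Tight lower bound).** Let $r\ge1$ and $\epsilon\in(0,1/4]$. There are $d$, $k$ and a distribution over instances on which every learner of width at most $c_0r/\epsilon$ succeeds with error $\epsilon$ with probability at most $1/100$.

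These instances also satisfy the range and signal assumptions of [PR22] with $D=4$. Their dimension and length are very large. The next theorem makes both polynomial.

**Theorem 2.6 (Instances of polynomial size).** Let $r\ge2$ and $\epsilon\in(0,1/4]$. The conclusion of Theorem 2.5 holds with $d,k\le(r/\epsilon)^{O(1)}$ for learners of width at most $c_0r/(\epsilon\log^3(r/\epsilon))$.

For learners that work from samples, the covariances need not be singular. The following shows that the dependence on the condition number anticipated in [PR22] cannot be removed.

**Corollary 2.7 (Full-rank covariances).** Let $\kappa\ge2$, and consider learners that only draw samples, at most $\kappa/100$ in total. For these learners, Theorems 2.5 and 2.6 hold on instances with $I/\kappa\preceq\Sigma_i\preceq I$, with error $\epsilon/2$ and success probability at most $1/50$. The values of $d$ and $k$ do not depend on $\kappa$.

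### 2.3 The exact width at zero error

**Theorem 2.8.** Let $\epsilon=0$.

(a) For instances with $\dim\ker\Sigma_i\le c$ for all $i$, the optimal width is $M=\min\{d,r(c+1)\}$ whenever $k\ge M^2$.

(b) For instances with $r=1$ and $d\ge k+1$, the optimal width is $\lceil k/2\rceil$.

In both cases a deterministic learner attains the stated width, and there is a distribution over instances on which every narrower learner fails almost surely.

## 3 Related work

**Continual learning in practice.** Forgetting is commonly addressed by constraining updates [FAML20], replaying old data [RAS+19], or adding features while freezing the old ones [RRD+16]. Our algorithm is of the third kind. Our lower bounds cover all three, provided that the features are linear and the heads are frozen.

**Continual learning in theory.** The closest work is [PR22], whose impossibility theorem concerns proper learning of non-linear features. For linear features in that model we know of no earlier lower bound beyond the trivial $\Omega(r)$. Chen, Papadimitriou and Peng [CPP22] prove lower bounds on the number of bits kept by a PAC continual learner. The obstruction here is different, since it persists with unlimited memory. Peng, Giampouras and Vidal [PGV23] generalize the continual matrix factorization problem of [PR22]. Evron et al. [EMW+22] analyze forgetting on rank-deficient regression tasks that share a single predictor. Nikolov, Tang and Ullman [NTU26] factor fully observed matrices online, with a factorization norm as the objective.

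**Representation learning.** Balcan, Blum and Vempala [BBV15] and Cao, Liu and Vempala [CLV22] learn about $r$ linear features from a sequence of tasks with log-concave or well-spread inputs. Wang, Zhang and Vinayak [WZV25] treat general feature classes under a common input marginal. Our algorithm follows the rule of [BBV15], which adds a feature only when the present ones fail, and it chooses that feature by an orthogonal greedy step [DT96].

## 4 Continual learning with bounded covariance

We prove Theorem 2.4 and the upper bounds in Theorem 2.8.

### 4.1 Algorithm

Start with $U=0$. In environment $i$, do the following.

1. Let $\hat w$ minimize $L_i$ over the column space of $U$.
2. If $L_i(\hat w)>\epsilon$, compute $g=\mathbb E_{\mathcal D_i}[x(y-\langle\hat w,x\rangle)]$, write $g/\|g\|$ into an unused column of $U$, and return to step 1.
3. Otherwise, output the head $v_i$ that satisfies $Uv_i=\hat w$ and vanishes on the unused columns.

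### 4.2 Analysis

*Proof of Theorem 2.4.* Earlier predictions never change, so we only need to count columns. In step 2, $g=\Sigma_i(w_i-\hat w)$ is orthogonal to the existing columns, by optimality of $\hat w$. Hence $\langle g,w_i\rangle=\langle g,w_i-\hat w\rangle=2L_i(\hat w)$. Since $\Sigma_i^2\preceq\Sigma_i$, we also have $\|g\|^2\le2L_i(\hat w)$. Therefore
$$\frac{\|P_{\mathsf W^\star}g\|^2}{\|g\|^2}\ge\frac{\langle g,w_i\rangle^2}{\|g\|^2}\ge2L_i(\hat w)>2\epsilon .$$
The columns in use are orthonormal, so these ratios sum to at most $r$. ∎

*Proof of the upper bounds in Theorem 2.8.* The distribution $\mathcal D_i$ determines the set $A_i=w_i+\ker\Sigma_i$ of predictors with zero loss.

(a) If the current column space meets $A_i$, use a point of the intersection. Otherwise, append at most $c+1$ independent columns so that the column space contains $A_i$. This adds $w_i$, so it raises the dimension of the intersection with $\mathsf W^\star$. It therefore happens at most $r$ times.

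(b) Group the environments into consecutive pairs $(i,i+1)$, and give each pair one feature $g$. If $0\in A_i$, use the zero head for $i$ and reserve $g$ for $i+1$. Otherwise, give $i$ the coefficient $1$ and take any $g\in A_i$. When $i+1$ arrives, choose a new $g\in A_i$ and a coefficient $\xi$ with $\xi g\in A_{i+1}$. These exist because $w_{i+1}$ is a multiple of $w_i\neq0$. ∎

## 5 Lower bounds for linear features

Our hard distributions do not depend on the learner, so we fix its random coins throughout. A learner can be padded with zero columns, so it suffices to treat the largest width $m$ covered by each statement.

### 5.1 Hard environments

Let $S\subseteq\mathbb R^d$ be a subspace, let $\|a\|\le1$, and let $\beta\in\mathbb R$. The environment $\mathrm{Env}(S,a,\beta)$ draws independent $g\sim N(0,P_S)$ and $\gamma\sim N(0,1)$, and outputs
$$x=(g+\gamma a)/\sqrt2,\qquad y=\gamma\beta/\sqrt2 .$$
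Its covariance is $(P_S+aa^\top)/2\preceq I$. It is realized by every $w\perp S$ with $\langle a,w\rangle=\beta$, and it reveals nothing else about $w$. The loss of $z$ is $\frac14\big(\|P_Sz\|^2+(\langle a,z\rangle-\beta)^2\big)$.

Put $\tau=2\sqrt\epsilon$. We say that $z$ *fits* the environment if
$$\|P_Sz\|\le\tau\quad\text{and}\quad|\langle a,z\rangle-\beta|\le\tau .$$
Every predictor with loss at most $\epsilon$ fits.

In Theorems 2.5 and 2.6 we may assume $m\ge r/2$. Indeed, success on $r$ isotropic environments with $w_i=e_i$ implies $m\ge\sum_i\|P_{\mathsf W}e_i\|^2\ge(1-2\epsilon)r$.

We will use two standard results.

**Fact 5.1.** (a) [GJ95] Suppose that a family of sets has $h$ real parameters, and that membership is a Boolean combination of $s$ polynomial equations or inequalities of degree at most $j$ in the point and the parameters. Then its VC dimension is at most $2h\log_2(8ejs)$. By quantifier elimination, any family defined by a fixed first-order formula over the reals has finite VC dimension.

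(b) [BEHW89] Given such a family of VC dimension $\vartheta$, a probability measure and $\eta\in(0,1/2]$, some set of $O((\vartheta/\eta)\log(1/\eta))$ points meets every member of measure at least $\eta$.

### 5.2 Zero error

*Proof of the lower bounds in Theorem 2.8.* On a block of coordinates $e_0,\dots,e_n$, let $u=e_0+\sum_js_je_j$, where the $s_j$ are independent and uniform in $[1,2]$. Let
$$\mathsf L_t=\mathrm{span}(u,e_t,\dots,e_n)\quad(1\le t\le n+1),\qquad\mathsf L_{n+2}=0 .$$
The space $\mathsf L_t$ depends only on $s_1,\dots,s_{t-1}$. For $t\le n$, every $z\in\mathsf L_{t+1}$ has $z_t=s_tz_0$. We use environments $\mathrm{Env}(\mathsf L_t^\perp,a,\beta)$, which are realized by $\beta u/\langle a,u\rangle$. Fix $\beta>0$, depending only on $d$, so small that all these vectors have norm at most $1$.

(a) Let $m=M-1$. Split $M$ coordinates into at most $r$ blocks of size at most $c+1$, and process the blocks in turn, independently. Stage $t\le n$ of a block presents $a_i=(e_t+ie_0)/M$ for $i=0,\dots,m$. Stage $n+1$ presents $a=e_0$. There are at most $M^2$ environments, and each has kernel $\mathsf L_t\cap a^\perp$ of dimension at most $c$.

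The $m+1$ heads of a stage $t\le n$ satisfy a nontrivial relation $\sum_i\xi_iv_i=0$ that does not depend on $s_t$. Suppose that the learner succeeds and that all the predictors $Uv_i$ lie in $\mathsf L_{t+1}$. Then $\langle e_0,Uv_i\rangle=M\beta/(s_t+i)$, so $\sum_i\xi_i/(s_t+i)=0$. This holds for only finitely many values of $s_t$.

Almost surely, then, success implies that $\mathsf W$ meets $\mathsf L_t\setminus\mathsf L_{t+1}$ for every $t\le n$. The last stage gives the same for $t=n+1$. Over all blocks we obtain $M$ independent vectors in $\mathsf W$, which is impossible.

(b) Use one block with $n=k$, and let environment $t$ be $\mathrm{Env}(\mathsf L_t^\perp,e_t,\beta)$. Suppose that the learner succeeds, and call $t$ *good* if $Uv_t\in\mathsf L_{t+1}$. The remaining predictors lie in the sets $\mathsf L_t\setminus\mathsf L_{t+1}$, so they are independent and number at most $m$.

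For good $t$ we have $\langle e_0,Uv_t\rangle=\beta/s_t$. If more than $m$ indices are good, then some good $t$ has $v_t=\sum_{j\in J}\xi_jv_j$, where $J$ is a set of earlier good indices with independent heads. This gives $1/s_t=\sum_{j\in J}\xi_j/s_j$. For each of the finitely many pairs $(t,J)$, the right side is determined by $s_1,\dots,s_{t-1}$, so equality has probability zero. Hence success almost surely implies $k\le2m$. ∎

**Remark 5.2.** The instance in (b) becomes trivial at any positive error. Take the single feature $U=\sum_{j\ge1}A^je_j$ and the heads $v_t=\beta A^{-t}$. Every loss is then $O(A^{-2})$. The proofs below must exclude this use of large weights.

### 5.3 The tight bound

We prove Theorem 2.5 in three steps.

1. We hide each feature along a random path in a tree and reveal one edge per stage.
2. We show that the heads of one stage can serve only boundedly many futures whose feature spaces point in unrelated directions.
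3. We deduce that the stages cost a constant amount of dimension each, on average.

#### 5.3.1 Construction

Set $\rho=225\tau$, $\sigma=16\rho$ and $T=\lfloor1/(4\sigma^2)\rfloor=\Theta(1/\epsilon)$. From $r/2\le m\le c_0r/\epsilon$ we get $\epsilon\le2c_0$. For small $c_0$ we therefore have $T\ge2$ and $\rho\le1/40$. Let
$$B=200\,rT\,5^m,\qquad N=\lceil200\,rTBm/\rho^2\rceil .$$

Take $r$ complete $N$-ary trees of depth $T$, with one coordinate of $\mathbb R^d$ for each node. The trees are processed in turn. In each, draw an independent uniform path $\pi_0,\dots,\pi_T$ from the root to a leaf. Let $Z_t$ be the span of the coordinates of the strict descendants of $\pi_t$, and put
$$u_t=e_{\pi_0}+\sigma\sum_{j=1}^te_{\pi_j},\qquad S_t=(\mathbb Ru_t+Z_t)^\perp .$$
Let $\mathcal B_t$ be the ball of radius $1/2$ in $Z_t$. For $b\in\mathcal B_t$, define
$$a(b)=\tfrac12e_{\pi_0}+b,\qquad\mathcal E_t(b)=\mathrm{Env}(S_t,a(b),1/5).$$
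We have $u_T\perp S_t$, $1\le\|u_T\|^2\le5/4$ and $\langle a(b),u_T\rangle\in[1/4,3/4]$. So $\mathcal E_t(b)$ is realized by a multiple of $u_T$ whose norm lies in $[1/4,1]$.

For $U_1,\dots,U_B\in\mathbb R^{d\times m}$, let $\Gamma(U_1,\dots,U_B)$ be the set of $b\in\mathcal B_t$ for which there is a single $v\in\mathbb R^m$ such that every $U_\omega v$ fits $\mathcal E_t(b)$. Apply Fact 5.1 to the complements of these sets. It gives a finite set $\mathcal N_t\subset\mathcal B_t$, depending only on $\pi_t$, such that every such $\Gamma$ satisfies
$$\mathcal N_t\subseteq\Gamma\quad\Longrightarrow\quad\mathrm{vol}(\mathcal B_t\setminus\Gamma)\le\frac{4^{-d}}{2B}\,\mathrm{vol}(\mathcal B_t).\tag{1}$$
For $t=0,\dots,T-1$, stage $t$ presents $\mathcal E_t(b)$ for all $b\in\mathcal N_t$. We repeat environments if necessary, so that all stages have the same length.

#### 5.3.2 Comparing futures

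**Lemma 5.3.** Fix a stage $t$, heads $(v_b)_{b\in\mathcal N_t}$, and matrices $U_1,\dots,U_B$ with column spaces $\mathsf W_1,\dots,\mathsf W_B$. Let $Y_\omega=\sum_{\omega'\ne\omega}P_{Z_t}\mathsf W_{\omega'}$. Call $\omega$ *isolated* if

(i) $U_\omega v_b$ fits $\mathcal E_t(b)$ for all $b\in\mathcal N_t$, and

(ii) $\mathrm{dist}(z,\mathbb Ru_t+Y_\omega)\ge\rho\|z\|$ for all $z\in\mathsf W_\omega$.

Then at most $5^m$ indices are isolated.

*Proof.* Let $\Omega$ be the set of isolated indices, and assume that it is nonempty. For each $\omega\in\Omega$ we construct a change of environment that only $\mathsf W_\omega$ can detect.

Let $\Pi$ be the projection onto $(\mathbb Ru_t+Y_\omega)^\perp$. By (ii), for every $a\in\mathbb R^d$ the map $\Pi z\mapsto\langle a,z\rangle$ is a well-defined functional on $\Pi\mathsf W_\omega$, of norm at most $\|a\|/\rho$. Let $H_\omega a\in\Pi\mathsf W_\omega$ represent it. Then $H_\omega$ is linear, and
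$$\|H_\omega\|\le1/\rho,\qquad H_\omega a\perp\mathbb Ru_t+Y_\omega,\qquad\langle H_\omega a,z\rangle=\langle a,z\rangle\ \text{ for }z\in\mathsf W_\omega .$$

For $b\in\frac12\mathcal B_t$, write $a=a(b)$ and define
$$b_\omega=b+\tfrac\rho4P_{Z_t}H_\omega a\in\mathcal B_t .$$
Since $H_\omega a$ is orthogonal to $Y_\omega$ and lies in $Z_t\oplus S_t$,
$$\langle a(b_\omega),z\rangle=\begin{cases}\langle a,z\rangle,&z\in\mathsf W_{\omega'},\ \omega'\ne\omega,\\[2pt](1+\frac\rho4)\langle a,z\rangle-\frac\rho4\langle H_\omega a,P_{S_t}z\rangle,&z\in\mathsf W_\omega.\end{cases}\tag{2}$$

Next we choose $b$. Let $\Gamma$ be the set associated with the matrices $(U_\omega)_{\omega\in\Omega}$, repeated to form a $B$-tuple. By (i), the bound in (1) applies. The map $b\mapsto b_\omega$ is affine, and its linear part is within $1/4$ of the identity in operator norm. Its determinant is thus at least $2^{-d}$ in absolute value. It follows that the points $b$ with $b_\omega\notin\Gamma$ occupy at most a $1/(2B)$ fraction of $\frac12\mathcal B_t$. We can therefore fix $b$ with $b_\omega\in\Gamma$ for every $\omega\in\Omega$.

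For each $\omega\in\Omega$, choose $v_\omega$ such that $U_{\omega'}v_\omega$ fits $\mathcal E_t(b_\omega)$ for all $\omega'\in\Omega$. The $\Omega\times\Omega$ matrix
$$A_{\omega\omega'}=\langle a,U_{\omega'}v_\omega\rangle$$
has rank at most $m$. By (2), its off-diagonal entries are within $\tau$ of $1/5$. Its diagonal entries are within $2\tau$ of $1/5-\Delta$, where
$$\Delta=\frac{\rho/4}{5(1+\rho/4)}\ge\frac\rho{25}=9\tau .$$

We finish with the packing argument for perturbed identity matrices (see [Alo09]). Any two columns of $A$ are at $\ell_\infty$ distance between $2\Delta/3$ and $4\Delta/3$. Inside the column space, the open balls of radius $\Delta/3$ around the columns are disjoint and lie in one ball of radius $5\Delta/3$. Comparing volumes gives $|\Omega|\le5^m$. ∎

#### 5.3.3 Counting dimensions

Let $E$ be the span of the coordinates on the $r$ hidden paths. Let $K_t=\mathbb Re_{\pi_{t+1}}+Z_{t+1}$ be the space of the subtree chosen after stage $t$, and let $D_t=Z_t\cap K_t^\perp$ be the space of the discarded subtrees. Call stage $t$

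- *wasteful* if some unit vector $z\in\mathsf W$ has $\|P_{D_t}z\|\ge1/3$;
- *recorded* if $\mathrm{dist}(u_t,P_E\mathsf W)\le4\rho$.

**Lemma 5.4.** For each stage, the probability that the learner succeeds while that stage is neither wasteful nor recorded is at most $1/(100rT)$.

*Proof.* Condition on the earlier trees and on $\pi_0,\dots,\pi_t$. This fixes the heads of stage $t$. Draw $B$ independent continuations of the instance, and let $U_1,\dots,U_B$ be the learner's final matrices. We regard the first continuation as the real one.

By symmetry and Lemma 5.3, index $1$ is isolated with probability at most $5^m/B$. The space $Y_1$ has dimension at most $Bm$ and is independent of $K_t$, which is uniform among $N$ orthogonal subspaces. Hence $\mathbb E\|P_{K_t}P_{Y_1}\|_F^2\le Bm/N$. Outside an event of probability
$$5^m/B+Bm/(N\rho^2)\le1/(100rT),$$
index $1$ is not isolated and $\|P_{K_t}P_{Y_1}\|\le\rho$.

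Suppose that this is so and that the learner succeeds. Then (i) holds, so (ii) fails. Some unit vector $z\in\mathsf W$ thus has an orthogonal decomposition
$$z=\xi u_t+\zeta+\delta,\qquad\zeta\in Y_1\subseteq Z_t,\quad\|\delta\|<\rho .$$
If $\|\zeta\|\ge1/2$, then $\|P_{D_t}z\|\ge1/2-2\rho\ge1/3$, and the stage is wasteful. Otherwise $\frac54\xi^2\ge\frac34-\rho^2$, so $|\xi|\ge1/2$. Since $P_E\zeta=P_EP_{K_t}\zeta$, we have $\|P_Ez-\xi u_t\|\le2\rho$. Dividing by $\xi$ shows that the stage is recorded. ∎

*Proof of Theorem 2.5.* By Lemma 5.4, with probability at least $99/100$ either the learner fails or every stage is wasteful or recorded. Consider the second case.

The spaces $D_t$, over all stages and trees, are mutually orthogonal. Thus $\sum\|P_{D_t}P_{\mathsf W}\|_F^2\le m$, and at most $9m$ stages are wasteful.

If stages $t-1$ and $t$ of a tree are both recorded, then $e_{\pi_t}=(u_t-u_{t-1})/\sigma$ is within $8\rho/\sigma=1/2$ of $P_E\mathsf W$. Its projection onto $P_E\mathsf W$ then has squared norm at least $3/4$. This can hold for at most $4m/3$ coordinates.

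There are $r(T-1)$ pairs of consecutive stages, so $r(T-1)\le18m+4m/3$. For small $c_0$ this contradicts $m\le c_0r/\epsilon$. ∎

### 5.4 Instances of polynomial size

We now prove Theorem 2.6. A second hidden feature lets us probe the learner's weights and bound them by a polynomial. Once they are bounded, a determinant potential counts dimensions. We need two lemmas, which are proved in Appendix A.

The first says that many scalar probes confine one whole predictor to the neighborhood of a subspace that is known as soon as the heads are.

**Lemma 5.5.** For $1\le m\le n$ there are a set $\mathcal N\subset[0,1]^n$ and a number $\Lambda\ge1$, with $|\mathcal N|,\Lambda\le(2n)^{O(1)}$, that have the following property. For every family $(v_b)_{b\in\mathcal N}$ in $\mathbb R^m$, there are $b^*\in\mathcal N$ and an $m$-dimensional subspace $Y\subseteq\mathbb R^n$ such that
$$\mathrm{dist}(Xv_{b^*},Y)\le\Lambda\max_{b\in\mathcal N}|\langle x+X^\top b,v_b\rangle|\qquad\text{for all }x\in\mathbb R^m,\ X\in\mathbb R^{n\times m}.$$

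For the second, let $q$ be even and let $\mathcal A=\{(\pm1,0),(0,\pm1)\}^q\subset\mathbb R^{2q}$. For $\alpha\in\mathcal A$ and $s\in\{\pm1\}^{2q}$, put $\ell(\alpha,s)=\langle\alpha,s\rangle/2$. This is an integer.

**Lemma 5.6.** Let $\mathcal V\subseteq\mathbb R^{\mathcal A}$ be a subspace of dimension at most $m$, and let $s$ be uniform. With probability at least $1-200qm2^{-q}$, no $g\in\mathcal V$ satisfies
$$|g(\alpha)(1+10\ell(\alpha,s))-1|\le1/2\qquad\text{for all }\alpha\in\mathcal A .$$

#### 5.4.1 Construction

Let $q$ be the least positive even integer with $2^q\ge10^5q(r/\epsilon)^2$, so that $q=O(\log(r/\epsilon))$. Set
$$T=\Big\lfloor\frac1{500^2q^2\epsilon}\Big\rfloor,\quad\sigma=\frac1{\sqrt T},\quad\beta=\frac{\sqrt2\,\sigma}{40q},\quad p=16m+100q,\quad n=T(2q+p).$$
Since $m\ge r/2$, we have $\epsilon\log^3(r/\epsilon)\le2c_0$, so $T\ge1$ for small $c_0$. Note that $\beta\ge8\tau$. Take $\mathcal N$ and $\Lambda$ from Lemma 5.5.

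The instance consists of $\lfloor r/2\rfloor$ independent, mutually orthogonal blocks, processed in turn. Each block has the form $V=\mathbb Re\oplus\mathbb Rf\oplus\mathbb R^n$, with unit vectors $e$ and $f$. Cut a uniformly random orthonormal basis of $\mathbb R^n$ into consecutive pieces spanning
$$C_0,D_0,\dots,C_{T-1},D_{T-1},\qquad\dim C_t=2q,\quad\dim D_t=p .$$
Identify $C_t$ with $\mathbb R^{2q}$ through its basis, and draw independent uniform $s_t\in\{\pm1\}^{2q}\subset C_t$. Define
$$u_t=e+\frac\sigma{\sqrt{2q}}\sum_{j<t}s_j,\qquad Z_t=\bigoplus_{j\ge t}(C_j\oplus D_j),\qquad S_t=(\mathrm{span}(u_t,f)+Z_t)^\perp .$$
Then $V^\perp=S_0\subseteq\dots\subseteq S_T$ and $D_t\subseteq S_{t+1}$. Let $R_t$ be the projection onto $D_t\oplus Z_{t+1}$.

Stage $t\in\{0,\dots,T-1\}$ presents, for all $\alpha\in\mathcal A\subset C_t$ and $b\in\mathcal N$, the environment
$$\mathrm{Env}\big(S_t+\mathbb R(f+R_tb/\sqrt n),\ a_\alpha,\ \beta\big),\qquad a_\alpha=2\beta e+\frac\alpha{2\sqrt q}.$$
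Writing $\ell=\ell(\alpha,s_t)$, we have
$$\langle a_\alpha,u_{t+1}\rangle=\langle a_\alpha,u_T\rangle=2\beta(1+10\ell).\tag{3}$$
The environment is therefore realized by
$$\frac{u_T-\langle R_tb/\sqrt n,u_T\rangle f}{2(1+10\ell)}\in\mathrm{span}(u_T,f),$$
which has norm at most $\sqrt3/2$. The instance has rank at most $r$, and $d,k\le(r/\epsilon)^{O(1)}$.

#### 5.4.2 Analysis

Let $K=2/\tau+8n\Lambda$ and $\lambda=1/(16K^2)$. Call stage $t$ *quiet* if
$$\|P_{S_{t+1}}z\|^2\le2\|P_{S_t}z\|^2+\lambda\|z\|^2\qquad\text{for all }z\in\mathsf W .$$

**Lemma 5.7.** For each stage, the probability that the learner succeeds while that stage is quiet is at most $202qm2^{-q}$.

*Proof.* Condition on the earlier blocks, on the basis vectors up to and including those of $C_t$, and on $s_0,\dots,s_{t-1}$. This fixes $R_t$ and the heads $v_{\alpha,b}$ of stage $t$. The vector $s_t$ is still uniform, and $D_t$ is a uniform $p$-dimensional subspace of the range of $R_t$.

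For each $\alpha$, apply Lemma 5.5 to $(v_{\alpha,b})_b$. Denote the selected head by $v_\alpha$, and the image under $R_t$ of the selected subspace by $Y_\alpha$. We exclude two events.

The first is the exceptional event of Lemma 5.6 for the space $\mathcal V=\{(\langle x,v_\alpha\rangle)_\alpha:x\in\mathbb R^m\}$. The second is the failure of
$$\|P_{D_t}\zeta\|\ge\|\zeta\|/\sqrt n\qquad\text{for all }\alpha\in\mathcal A,\ \zeta\in Y_\alpha .\tag{4}$$
To bound its probability, recall that the singular values of an $i\times j$ standard Gaussian matrix with $i\ge j$ lie in $[\sqrt i-\sqrt j-\theta,\sqrt i+\sqrt j+\theta]$, where each side fails with probability at most $e^{-\theta^2/2}$ [DS01]. By rotation invariance, we may fix $D_t$ and let $Y_\alpha$ be the column space of a Gaussian matrix. Take $\theta=\sqrt p/4$. Then that matrix has norm at most $2\sqrt n$, and its $p$ rows corresponding to $D_t$ have least singular value at least $\sqrt p/2\ge2$. Hence (4) fails with probability at most $4^q\cdot2e^{-p/32}\le2\cdot2^{-q}$.

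Now suppose that neither event occurs, that the learner succeeds, and that the stage is quiet. Fix $\alpha$, and put $z=Uv_\alpha$ and $\nu=\|P_{S_{t+1}}z\|$. Fitting implies
$$|\langle f+R_tb/\sqrt n,\,Uv_{\alpha,b}\rangle|\le\sqrt2\,\tau\qquad\text{for all }b\in\mathcal N.\tag{5}$$
Lemma 5.5, with $x=U^\top f$ and $X=R_tU/\sqrt n$, gives $\mathrm{dist}(R_tz,Y_\alpha)\le\sqrt{2n}\,\Lambda\tau$. Combining this with (4) and $\|P_{D_t}z\|\le\nu$, we get
$$\|R_tz\|\le\sqrt n\,\nu+(\sqrt n+1)\sqrt{2n}\,\Lambda\tau\le3n\Lambda(\tau+\nu).$$

Decompose $z$ orthogonally as
$$z=\xi_\alpha u_{t+1}+\langle f,z\rangle f+P_{Z_{t+1}}z+P_{S_{t+1}}z .$$
The vector $a_\alpha$ is orthogonal to $f$ and to $Z_{t+1}$. So (3) and $|\langle a_\alpha,z\rangle-\beta|\le\tau$ yield
$$|2\xi_\alpha(1+10\ell)-1|\le(\tau+\nu)/\beta .\tag{6}$$
In particular, $|\xi_\alpha|\le(\tau+\nu)/\tau$. By (5), $|\langle f,z\rangle|\le\sqrt2\tau+\|R_tz\|$. Adding the four components gives $\|z\|\le K(\tau+\nu)$.

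Since the stage is quiet and $\|P_{S_t}z\|\le\tau$, it follows that $\nu\le\sqrt2\tau+(\tau+\nu)/4$. Thus $\nu\le3\tau$, and the right side of (6) is at most $1/2$. This holds for every $\alpha$. But
$$\xi_\alpha=\langle U^\top u_{t+1},v_\alpha\rangle/\|u_{t+1}\|^2,$$
so $(2\xi_\alpha)_\alpha\in\mathcal V$. The first excluded event has then occurred, a contradiction. ∎

*Proof of Theorem 2.6.* There are at most $r/\epsilon$ stages, and $m\le r/\epsilon$. By Lemma 5.7 and the choice of $q$, with probability at least $99/100$ either the learner fails or no stage is quiet. In the second case we use the determinant potential familiar from linear bandits [APS11].

Let the columns of $Q$ be an orthonormal basis of $\mathsf W$. Within a block $V$, put $G_t=Q^\top P_{S_t}Q+\lambda I$, so that $G_t\preceq G_{t+1}$. If $\det G_{t+1}\le2\det G_t$, then $G_{t+1}\preceq2G_t$, which says that stage $t$ is quiet. Hence the determinant doubles at every stage.

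Let $\mu_j\in[0,1]$ be the eigenvalues of $Q^\top P_VQ$. Then $G_0$ has eigenvalues $1+\lambda-\mu_j$, while $G_T\preceq(1+\lambda)I$. By convexity,
$$T\le\sum_j\log_2\frac{1+\lambda}{1+\lambda-\mu_j}\le\mathrm{tr}(Q^\top P_VQ)\,\log_2(1+1/\lambda).$$
Summing over the blocks gives $\lfloor r/2\rfloor T\le m\log_2(1+1/\lambda)=O(m\log(r/\epsilon))$. Since $T=\Omega(1/(\epsilon\log^2(r/\epsilon)))$, this contradicts the bound on $m$ for small $c_0$. ∎

## 6 Conclusion

With frozen heads, linearity alone does not allow a representation to be learned at its true width. Under bounded covariances the optimal width is $\Theta(r/\epsilon)$, and it is attained by a learner that only appends features.

Three questions remain. We do not know whether the logarithmic factors in Theorem 2.6 are needed on instances of polynomial size, or whether that theorem extends to $r=1$. The exact zero-error width as a function of $k$ is open for $r\ge2$. Finally, our lower bounds concern linear feature maps, and they do not determine how much a non-linear map could save on linear instances.

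## A Missing proofs from Sections 2 and 5

### A.1 Proof of Lemma 5.5

The argument is a quantitative relative of the first-order perturbation used to study spaces of matrices of bounded rank [Fla62].

Let $h=(n+1)m$. Consider any affine family $M(b)=M_0+\sum_jb_jM_j$ of $h\times m$ matrices that have full column rank for all $b$. Let
$$P(b)=M(M^\top M)^{-1}M^\top$$
be the projection onto the range of $M(b)$. Along a coordinate line, each entry of $P$ is a ratio of polynomials of degree at most $2m$, with values in $[-1,1]$. Unless it is constant, it takes each value at most $2m$ times. Its total variation is therefore at most $4m$.

It follows that $\mathbb E|\partial_jP_{ii'}(b)|\le4m$ for uniform $b\in[0,1]^n$. Summing over $i,i',j$ and applying Markov's inequality, the set
$$\Big\{b\in[0,1]^n:\ \sum_j\|\partial_jP(b)\|_F^2\le(8mnh^2)^2\Big\}\tag{7}$$
has measure at least $1/2$. After multiplication by $\det(M^\top M)^4$, the condition in (7) is one polynomial inequality of degree at most $16m$ in $b$ and the $h^2$ entries of $M_0,\dots,M_n$. By Fact 5.1, a single set $\mathcal N$ of size $O(h^2\log(2m))$ meets all the sets (7). Put $\Lambda=8mnh^2\sqrt{|\mathcal N|}$.

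Given $(v_b)_{b\in\mathcal N}$ and $\delta>0$, define
$$\phi_b=(1,b)\otimes v_b,\qquad Q=\delta I+\sum_{b\in\mathcal N}\phi_b\phi_b^\top,\qquad M(b)v=Q^{-1/2}\big((1,b)\otimes v\big).$$
This family has full column rank everywhere. Choose $b^*\in\mathcal N$ in its set (7), and write $v=v_{b^*}$. Since $\phi_{b^*}\phi_{b^*}^\top\preceq Q$, we have $\|M(b^*)v\|\le1$. Differentiating $PM=M$ gives
$$M_jv=P(b^*)M_jv+\partial_jP(b^*)\,M(b^*)v .$$

Identify $(x,X)$ with the vector $\theta\in\mathbb R^h$ that satisfies $\langle\theta,(1,b)\otimes v'\rangle=\langle x+X^\top b,v'\rangle$ for all $b$ and $v'$. Then
$$(Xv)_j=\langle Q^{1/2}\theta,M_jv\rangle=\langle P(b^*)Q^{1/2}\theta,M_jv\rangle+\langle Q^{1/2}\theta,\partial_jP(b^*)M(b^*)v\rangle .$$
As a vector indexed by $j$, the first term lies in
$$Y=\{(\langle\zeta,M_jv\rangle)_j:\ \zeta\in\mathrm{range}\,P(b^*)\}.$$
This space does not depend on $\theta$ and has dimension at most $m$. Enlarge it to dimension exactly $m$. By (7), the vector of second terms has norm at most $8mnh^2\|Q^{1/2}\theta\|$. Thus
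$$\mathrm{dist}(Xv_{b^*},Y)\le8mnh^2\Big(\delta\|\theta\|^2+\sum_{b\in\mathcal N}\langle x+X^\top b,v_b\rangle^2\Big)^{1/2}.$$
Finally, let $\delta\to0$ along a sequence on which $b^*$ is constant and $Y$ converges in the Grassmannian. The limiting subspace has the required property. ∎

### A.2 Proof of Lemma 5.6

We use the pattern matrix method [She11] with an explicit dual matrix. For an integer $\ell$, let
$$\psi(\ell)=\frac1\pi\int_{\pi/2}^{3\pi/2}e^{\mathrm i\varphi\ell}\,d\varphi .$$
Then $\psi$ is real, $\psi(0)=1$, and $|\psi(\ell)|\le2/(\pi|\ell|)$ for $\ell\ne0$. Let $\Psi$ be the $4^q\times4^q$ matrix with entries $\psi(\ell(\alpha,s))$.

We first bound its norm. The matrix $(e^{\mathrm i\varphi\ell(\alpha,s)})$ is the $q$-th tensor power of $\cos(\varphi/2)J+\mathrm i\sin(\varphi/2)H$. Here $J$ is the $4\times4$ all-ones matrix, and $H$ lists the inner products between $\{(\pm1,0),(0,\pm1)\}$ and $\{\pm1\}^2$. The rows and columns of $H$ sum to zero, and $\|H\|=\sqrt8$. The norm of the factor is therefore
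$$\max\{4|\cos(\varphi/2)|,\ \sqrt8\,|\sin(\varphi/2)|\}\le\sqrt8\qquad\text{for }\varphi\in[\pi/2,3\pi/2].$$
Hence $\|\Psi\|\le8^{q/2}$.

Suppose that a fraction $\eta$ of the vectors $s$ admit some $g_s\in\mathcal V$ satisfying the inequality in the lemma. Let $G$ have column $g_s$ for these $s$ and zero columns otherwise. It has rank at most $m$, and its entries are at most $3/2$ in absolute value. So
$$\langle\Psi,G\rangle\le\|\Psi\|\sqrt m\,\|G\|_F\le8^{q/2}\sqrt m\cdot\tfrac32\,4^q\sqrt\eta .$$

For such an $s$, we have $g_s(\alpha)\ge1/2$ when $\ell=0$, and $|g_s(\alpha)|\le1/(6|\ell|)$ otherwise. For uniform $\alpha$, the variable $\ell+q/2$ is binomial with parameters $q$ and $1/2$. The most likely value of $\ell$ is $0$, and it has probability at least $1/\sqrt{2q}$. Also,
$$\frac12-\sum_{\ell\ne0}\frac2{\pi|\ell|}\cdot\frac1{6|\ell|}=\frac12-\frac\pi9>0.15 .$$
These facts give $\langle\Psi,G\rangle\ge0.15\,\eta\,16^q/\sqrt{2q}$. Comparing the two bounds yields $\eta\le200qm2^{-q}$. ∎

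### A.3 Proof of Corollary 2.7

Modify each environment of the hard instance as follows. With probability $1/\kappa$, draw $x\sim N(0,I)$ with label $\langle w_i,x\rangle$, and otherwise sample as before. The new covariance lies between $I/\kappa$ and $I$. The new loss is at least half of the old one, so error $\epsilon/2$ on the new instance implies error $\epsilon$ on the old.

Couple the learner's runs on the two instances. If it draws at most $\kappa/100$ samples, then with probability at least $99/100$ it sees the same data in both runs and produces the same output. On the old instance it succeeds with probability at most $1/100$. On the new one it therefore succeeds with probability at most $1/50$. ∎
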